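# Clustered Sampling: A Short Convergence Proof for Federated Learning through a Single Reference Client

Claude

*Autonomous unpublished manuscript*

## Abstract

This work gives a short, self-contained proof of the convergence theorem of Fraboni, Vidal, Kameni and Lorenzi for federated learning (FL) with clustered sampling. We follow one randomly drawn *reference client* and show that its largest mean squared displacement controls both the bias and the variance of an FL round. This removes the separate analyses of the aggregated gradient noise and of the sampled gradients on which existing proofs rely. The proof has explicit constants and covers every unbiased clustered sampling scheme, including adaptive ones. It also recovers the improvement over multinomial sampling. Finally, an exact computation shows that the leading constant of the theorem must grow linearly with the number of local steps, as ours does.

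## 1 Introduction

In federated learning (FL), a server trains a model on data that stay with its clients. With FedAvg (McMahan et al., 2017), a few clients are selected at each round, each runs several steps of stochastic gradient descent (SGD), and the server averages the results.

A standard selection rule draws $m$ clients from the same multinomial distribution (MD). Fraboni et al. (2021) proposed *clustered sampling*, in which the $m$ draws may follow different distributions, provided that their average is the MD one. Their main theorem states that every such scheme keeps the convergence rate of MD sampling. They prove it by extending a sampling lemma of Wang et al. (2020), and they refer to that work for the rest of the argument.

The contribution of this work is a complete proof in about one page. Standard analyses of FedAvg bound the distance between a local model and the global one in order to control the bias of a round. At the last local step, however, this displacement is the very update that the client sends to the server. The same bound therefore controls the whole variance of the round, whether it comes from client sampling or from SGD.

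Section 2 recalls the theorem and its existing proofs. In Section 3, we define the reference client, prove the theorem, and compare clustered with MD sampling. Section 4, which the main proof does not use, examines the leading constant and the treatment of clients drawn more than once.

## 2 Related Work

We first fix the setting, and then describe the arguments that Section 3 replaces.

### 2.1 Aggregating local updates with clustered sampling

There are $n$ clients, with losses $\mathcal L_i:\mathbb R^d\to\mathbb R$ and weights $p_i\ge0$ summing to 1. The federated loss is $\mathcal L=\sum_i p_i\mathcal L_i$, and the initial model $\theta^0$ is fixed.

At round $t$, the server chooses $m$ probability distributions $(r^t_{k,i})_{i=1}^n$, for $k=1,\dots,m$. They may depend on all previous rounds, and they satisfy the unbiasedness condition

$$
\frac1m\sum_{k=1}^m r^t_{k,i}=p_i\qquad\text{for every } i. \tag{1}
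$$

MD sampling is the case $r^t_{k,i}=p_i$.

Given the past, the server draws $l_1,\dots,l_m$ independently, with $\mathbb P(l_k=i)=r^t_{k,i}$. For each $k$, client $l_k$ starts from $\theta^t$ and makes $N$ steps $y\leftarrow y-\eta\,g_{l_k}(y|\xi)$, each with a fresh independent batch $\xi$. Writing $U_k$ for its final displacement from $\theta^t$, the aggregation is

$$
\theta^{t+1}=\theta^t+U,\qquad U=\frac1m\sum_{k=1}^m U_k. \tag{2}
$$

A client drawn twice thus makes two independent runs. Section 4 covers the variant in which a single run is counted twice.

### 2.2 FL convergence with clustered sampling

**Assumption 1 (Smoothness).** Every $\nabla\mathcal L_i$ is $L$-Lipschitz, and $\Delta:=\mathcal L(\theta^0)-\inf\mathcal L$ is finite.

**Assumption 2 (Unbiased Gradient and Bounded Variance).** For all $i$ and $x$,
$$\mathbb E_\xi\, g_i(x|\xi)=\nabla\mathcal L_i(x),\qquad \mathbb E_\xi\|g_i(x|\xi)-\nabla\mathcal L_i(x)\|^2\le\sigma^2.$$

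**Assumption 3 (Bounded Dissimilarity).** There are $\beta^2\ge1$ and $\kappa^2\ge0$ such that, for all $x$,
$$\sum_i p_i\|\nabla\mathcal L_i(x)\|^2\le\beta^2\|\nabla\mathcal L(x)\|^2+\kappa^2.$$

Fraboni et al. (2021) take these assumptions from Wang et al. (2020). They leave the finiteness of $\Delta$ implicit; without it, a linear loss is a counterexample. The square in the variance bound, missing from their text, appears in Wang et al. (2020). We need Assumption 3 only for the weights $p_i$, rather than for all weights.

**Theorem 1** (Fraboni et al., 2021, Theorem 2)**.** *Suppose that Assumptions 1 to 3 hold and that $\eta=\sqrt{m/(NT)}$. For every clustered sampling scheme satisfying (1),*

$$
\frac1T\sum_{t=0}^{T}\mathbb E\|\nabla\mathcal L(\theta^t)\|^2\le\mathcal O\Big(\frac1{\sqrt{mNT}}\Big)+\mathcal O\Big(\frac{mN}{T}\Big). \tag{3}
$$

The statement is asymptotic in $T$, and its first hidden constant involves $N\kappa^2$. This corresponds to the term $3\kappa^2/m$ in the sampling lemma of the original proof. Theorem 3 below shows that no proof can remove this dependence.

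### 2.3 Convergence proofs comparison

The proof of Wang et al. (2020), as extended by Fraboni et al. (2021), combines a descent inequality with three estimates:

1. a bound on the aggregated SGD noise, once it has been separated from the exact gradients;
2. a bound on the sampled average of the exact gradients along the local trajectories (Lemma 5 of Fraboni et al., 2021);
3. a bound on the client drift, which is substituted into both the descent inequality and the second estimate.

Fraboni et al. (2022) extend this analysis to general aggregation weights, and Jhunjhunwala et al. (2022) adapt it to sampling without replacement. The recent analysis of uniform sampling by Wang et al. (2026), under a more general noise condition, also estimates the noise, the sampling error and the drift separately. Our proof keeps only the third estimate, extended to the last local step.

The individual tools are known. The closest idea is due to Li et al. (2020), who bound the variance of MD sampling by the local displacements, for strongly convex losses and under a bounded gradient assumption. Bounding the drift in terms of itself is done by Wang et al. (2020). Completing the square in the descent inequality is the usual treatment of biased SGD (see Ajalloeian and Stich, 2020). The variance identity of Section 3.3 is the classical one for proportional stratified sampling (Cochran, 1977). What we add is the use of one displacement bound for the bias and the entire variance, with no bounded gradient assumption.

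## 3 Convergence through a reference client

Section 3.1 reduces a round to the run of one client. Section 3.2 deduces Theorem 1, and Section 3.3 identifies the gain over MD sampling.

### 3.1 Definition of the reference client

Fix a round $t$ and condition on everything that precedes its draws. Then $x=\theta^t$ and the probabilities $r^t_{k,i}$ are deterministic. We write $G=\nabla\mathcal L(x)$ and $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|^2$.

The *reference client* is an index $I$ with $\mathbb P(I=i)=p_i$, which runs SGD from $x$. Its displacements are

$$
u_0=0,\qquad u_{s+1}=u_s-\eta\,g_I(x+u_s|\xi_s).
$$

Taking expectations over both $I$ and the batches, we set

$$
\mu=\mathbb E\,u_N,\qquad D=\max_{0\le s\le N}\mathbb E\|u_s\|^2.
$$

The gradients grow at most linearly and the noise has bounded variance. By induction, all iterates therefore have finite second moments, and in particular $D<\infty$.

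**Proposition 1.** *Under (1), we have $\mathbb EU=\mu$ and $\operatorname{Var}U\le D/m$.*

*Proof.* The law of $U_k$ given $l_k=i$ is the law of $u_N$ given $I=i$. By (1), the average of the laws of $U_1,\dots,U_m$ is thus the law of $u_N$. This gives $\mathbb EU=\mu$. Since the $U_k$ are independent, it also gives

$$
\operatorname{Var}U=\frac1{m^2}\sum_{k}\operatorname{Var}U_k\le\frac1{m^2}\sum_k\mathbb E\|U_k\|^2=\frac1m\,\mathbb E\|u_N\|^2\le\frac Dm.\qquad\square
$$

The sampling scheme plays no further role in the convergence proof.

### 3.2 Convergence bound based on the reference client

The following result is Theorem 1 with explicit constants and a general learning rate.

**Theorem 2.** *Suppose that Assumptions 1 to 3 and condition (1) hold. Set*

$$
\gamma=\eta N,\qquad \varepsilon=\gamma L\Big(\gamma L+\frac1m\Big),\qquad \nu^2=\kappa^2+\frac{\sigma^2}N.
$$

*If $\eta>0$ and $12\beta^2\varepsilon\le1$, then for every $T\ge1$,*

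$$
\frac1T\sum_{t=0}^{T}\mathbb E\|\nabla\mathcal L(\theta^t)\|^2\le\frac{3\Delta}{\gamma T}+12\,\varepsilon\nu^2. \tag{4}
$$

*In particular, if $\eta=\sqrt{m/(NT)}$ and $T\ge\max\{24\beta^2L^2mN,\ 576\beta^4L^2N/m\}$, then*

$$
\frac1T\sum_{t=0}^{T}\mathbb E\|\nabla\mathcal L(\theta^t)\|^2\le\frac{3\Delta+12L(\sigma^2+N\kappa^2)}{\sqrt{mNT}}+12L^2\nu^2\,\frac{mN}T. \tag{5}
$$

*Proof.* Note that $\gamma^2L^2\le\varepsilon\le1/12$.

**The reference client.** For $s\le N$, write

$$
u_s=-\eta s\,\nabla\mathcal L_I(x)-a_s-b_s, \tag{6}
$$

where

$$
a_s=\eta\sum_{j<s}\big[\nabla\mathcal L_I(x+u_j)-\nabla\mathcal L_I(x)\big],\qquad
b_s=\eta\sum_{j<s}\big[g_I(x+u_j|\xi_j)-\nabla\mathcal L_I(x+u_j)\big].
$$

Assumption 1 and the Cauchy–Schwarz inequality give $\mathbb E\|a_s\|^2\le\gamma^2L^2D$. By Assumption 2, each term of $b_s$ is centered given $I$ and the earlier batches. These terms are therefore orthogonal, so $\mathbb Eb_s=0$ and $\mathbb E\|b_s\|^2\le\eta^2N\sigma^2=\gamma^2\sigma^2/N$.

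Taking the mean of (6) at $s=N$, we get

$$
\|\mu+\gamma G\|^2=\|\mathbb Ea_N\|^2\le\gamma^2L^2D. \tag{7}
$$

Next take the mean square of (6), using $\|v_1+v_2+v_3\|^2\le3\sum_j\|v_j\|^2$ and Assumption 3. Maximizing over $s$ gives

$$
D\le3\gamma^2\big(\beta^2\|G\|^2+\nu^2\big)+3\gamma^2L^2D.
$$

Since $3\gamma^2L^2\le1/4$, it follows that

$$
D\le4\gamma^2\big(\beta^2\|G\|^2+\nu^2\big). \tag{8}
$$

**The server.** As $\mathcal L$ is $L$-smooth,

$$
\begin{aligned}
\mathbb E\,\mathcal L(\theta^{t+1})-\mathcal L(x)
&\le\langle G,\mathbb EU\rangle+\frac L2\|\mathbb EU\|^2+\frac L2\operatorname{Var}U\\
&\le-\frac\gamma2\|G\|^2+\frac{\|\mu+\gamma G\|^2}{2\gamma}+\frac{LD}{2m}
&&\text{by Proposition 1 and } L\le1/\gamma\\
&\le-\frac\gamma2\|G\|^2+\frac{\varepsilon D}{2\gamma}
&&\text{by (7)}\\
&\le-\frac\gamma3\|G\|^2+2\gamma\varepsilon\nu^2
&&\text{by (8) and } 2\beta^2\varepsilon\le1/6.
\end{aligned} \tag{9}
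$$

Take total expectations and sum over $t=0,\dots,T$, adding one virtual round if training stops at $\theta^T$. The losses telescope, which leaves

$$
\frac\gamma3\sum_{t=0}^T\mathbb E\|\nabla\mathcal L(\theta^t)\|^2\le\Delta+2(T+1)\gamma\varepsilon\nu^2.
$$

Since $T+1\le2T$, this proves (4).

For $\eta=\sqrt{m/(NT)}$, we have $\gamma T=\sqrt{mNT}$ and $\varepsilon=L^2mN/T+LN/\sqrt{mNT}$. The condition on $T$ makes each of these two summands at most $1/(24\beta^2)$. Substituting in (4) gives (5). $\square$

### 3.3 Improvement over MD sampling

Fraboni et al. (2021) also observe that the guarantee for clustered sampling is at least as good as the one for MD sampling. This follows by keeping the term discarded in Proposition 1.

**Proposition 2.** *Let $\mu_k=\mathbb EU_k$ and $H_t=m^{-2}\sum_k\|\mu_k-\mu\|^2$. Then*

$$
\operatorname{Var}U=\frac1m\operatorname{Var}u_N-H_t.
$$

*Proof.* As in Proposition 1, $\operatorname{Var}U=\frac1m\mathbb E\|u_N\|^2-\frac1{m^2}\sum_k\|\mu_k\|^2$. The $\mu_k$ average to $\mu$, so $\sum_k\|\mu_k\|^2=m\|\mu\|^2+m^2H_t$. $\square$

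For MD sampling, $H_t=0$. From a given global model, clustered sampling thus produces the same mean update as MD sampling, with a variance smaller by exactly $H_t$. Keeping this term in (9) lowers the right-hand sides of (4) and (5) by $\frac{3L}{2\gamma T}\sum_{t=0}^T\mathbb EH_t$. For $N=1$, the quantity $H_t/\eta^2$ is the gap $B_{MD}-B_{Cl}$ in Appendix A of Fraboni et al. (2021).

## 4 Influence of local work and of repeated clients

The term $N\kappa^2$ in (5) contributes an error of order $\sqrt{N/(mT)}$. Such a term also appears in the upper bounds of Yang et al. (2021) and Jhunjhunwala et al. (2022). The next result, proved in Appendix A, shows that it is unavoidable at the learning rate of Theorem 1.

**Theorem 3.** *For every $\kappa>0$ and every even $n$, there is a problem satisfying Assumptions 1 to 3 with $L=\beta=1$ and $\sigma=\Delta=0$, for which the following holds. For all $m$ and $N$, MD sampling with $\eta=\sqrt{m/(NT)}$ gives*

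$$
\lim_{T\to\infty}\ \sqrt{mNT}\cdot\frac1T\sum_{t=0}^T\mathbb E\|\nabla\mathcal L(\theta^t)\|^2=\frac{N\kappa^2}2.
$$

Hence (3) is false if its constants are required to be independent of $N$, and the term $N\kappa^2$ in (5) is sharp up to a numerical factor.

The aggregation rule of Fraboni et al. (2021) can also be read as asking each selected client for one run, weighted by the number of times that client was drawn. Theorem 1 holds under this reading too, as shown in Appendix B.

**Theorem 4.** *If repeated draws of a client share one run, Theorem 2 holds after adding $6L\eta\sigma^2\sum_ip_i^2$ to the right-hand sides of (4) and (5).*

In (5), the added term equals $6L\sigma^2\big(m\sum_ip_i^2\big)/\sqrt{mNT}$, so only the leading constant changes. The factor $m\sum_ip_i^2$ is at most 1 when every $p_i\le1/m$. A term of the same form appears in Fraboni et al. (2022).

## 5 Discussion and conclusion

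We proved the convergence of FedAvg with clustered sampling from the mean and the mean square of a single identity, equation (6). The proof applies the sampling condition, the noise assumption and the dissimilarity assumption once each, and it needs one condition on the learning rate. Since the sampling distributions may depend on the past, it covers both schemes of Fraboni et al. (2021), based on sample size and on model similarity.

Separating the sources of error remains useful for finer questions. For example, it yields drift terms that vanish at $N=1$ and, for sampling without replacement, a sampling term that vanishes at $m=n$ (Jhunjhunwala et al., 2022). Theorem 1 requires neither refinement.

## A Proof of Theorem 3

Take $d=1$, $p_i=1/n$, $\theta^0=0$ and exact gradients. Let $\mathcal L_i(x)=\frac12(x-c_i)^2$, with $c_i=\kappa$ for half of the clients and $c_i=-\kappa$ for the others. Then $\nabla\mathcal L(x)=x$, $L=1$ and $\Delta=0$. Assumption 3 holds with $\beta=1$. It even holds for every choice of weights, because any weighted variance of the $c_i$ is at most $\kappa^2$.

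Let $T$ be large enough that $\eta<1$, and set $\rho=(1-\eta)^N$. A round reads

$$
\theta^{t+1}=\rho\,\theta^t+(1-\rho)\,\frac1m\sum_k c_{l_k}.
$$

The average on the right is independent of $\theta^t$, with mean 0 and variance $\kappa^2/m$. Therefore

$$
\mathbb E(\theta^t)^2=\frac{\kappa^2}m\cdot\frac{1-\rho}{1+\rho}\,\big(1-\rho^{2t}\big).
$$

As $T\to\infty$, we have $1-\rho\sim\sqrt{mN/T}$, and hence

$$
\frac1T\sum_{t=0}^T\rho^{2t}\le\frac1{T(1-\rho^2)}\longrightarrow0.
$$

It follows that

$$
\frac1T\sum_{t=0}^T\mathbb E(\theta^t)^2\sim\frac{\kappa^2}{2m}\sqrt{\frac{mN}T}=\frac{N\kappa^2}{2\sqrt{mNT}}.\qquad\square
$$

## B Proof of Theorem 4

Condition on the past as in Section 3.1. Give every client $i$ one run, independently of the other clients and of the draws, and let $v_i$ be its final displacement. Then $U=\frac1m\sum_kv_{l_k}$.

Given $v=(v_1,\dots,v_n)$, the terms $v_{l_k}$ are independent. The computation of Proposition 1 yields

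$$
\mathbb E[U\mid v]=\sum_ip_iv_i,\qquad\operatorname{Var}(U\mid v)\le\frac1m\sum_ip_i\|v_i\|^2.
$$

Thus $\mathbb EU=\mu$ and, by the law of total variance,

$$
\operatorname{Var}U\le\frac Dm+\sum_ip_i^2\operatorname{Var}v_i.
$$

Let $y_0=x,y_1,\dots,y_N$ be the iterates of a fixed client $i$. The map $y\mapsto y-\eta\nabla\mathcal L_i(y)$ is $(1+\eta L)$-Lipschitz. Since $\operatorname{Var}Z=\frac12\mathbb E\|Z-Z'\|^2$ for an independent copy $Z'$ of $Z$, this map multiplies variances by at most $(1+\eta L)^2$. The noise is centered given $y_s$, so

$$
\operatorname{Var}y_{s+1}\le(1+\eta L)^2\operatorname{Var}y_s+\eta^2\sigma^2.
$$

With $\operatorname{Var}y_0=0$ and $\gamma L\le1/\sqrt{12}$, we obtain

$$
\operatorname{Var}v_i\le Ne^{2\gamma L}\eta^2\sigma^2\le2\gamma\eta\sigma^2.
$$

Equations (7) and (8) concern only the reference client and are unchanged. The bound (9) therefore increases by at most $L\gamma\eta\sigma^2\sum_ip_i^2$. Summing over $T+1\le2T$ rounds and multiplying by $3/(\gamma T)$ gives the stated term. $\square$
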